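# THE OPTIMAL ITERATION COUNT OF PAHSS-PTS METHODS OVER ALL SHIFT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract** The PAHSS-PTS iteration of Li and Ma, for a saddle point problem with diagonal blocks of orders $m\ge n$, contains a shift $\mathrm{diag}(\omega P,\tau Q)$. They require $P$ to commute with the leading block $A$ and analyse $P=A$. We determine how much can be gained by leaving $P$ free. If $m>n$, then for every symmetric positive definite $Q$ there are $\tau>0$ and a positive semidefinite $P$ for which the iteration terminates in $2\lceil n/(m-n)\rceil+1$ steps. We also prove matching bounds for each individual problem. Minimized over $\omega$, $\tau$ and positive definite $P$, the number of steps needed to halve the error in the energy norm of the first splitting is, up to absolute constants, $m/(m-n+\sum_i\mu_{\min}/\mu_i)$. Here the $\mu_i$ are the eigenvalues of the preconditioned Schur complement. In a parameter-free norm the same holds up to logarithms. Our matrices $P$ are built from spectral data, so the results bound iteration counts and not arithmetic cost.

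**Keywords** Saddle point problems, PAHSS-PTS iteration, finite termination, lower bounds.

**MSC(2010)** 65F10, 65F08, 65F18.

## 1. Introduction

We are concerned with the saddle point problem

$$\begin{pmatrix}A&B\\B^\top&O\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite (SPD) and $B\in\mathbb R^{m\times n}$ has rank $n$. Let $S=B^\top A^{-1}B$, let $Q$ be any SPD matrix of order $n$, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $Q^{-1}S$. We write

$$\kappa=\frac{\mu_n}{\mu_1},\qquad r=m-n,\qquad \nu=\sum_{i=1}^n\frac{\mu_1}{\mu_i},\qquad \chi=\frac{m}{r+\nu}.$$

Note that $1\le\chi\le\min\{\kappa,\,m/(r+1)\}$.

The standard rates for splitting iterations are expressed through $\kappa$. Bai, Parlett and Wang [2] obtained the optimal factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for GSOR, and Louka and Missirlis [8] found the same factor for variants with more parameters. The AHSS method of Bai and Golub [1] replaces $\sqrt\kappa$ by $\kappa^{1/4}$, at the price of solving with a shifted Schur complement. Murphy, Golub and Wathen [9] obtained finite termination by preconditioning with $S$ itself. Southworth, Sivas and Rhebergen [10] showed that, when one diagonal block is inverted exactly, the standard block preconditioners converge rapidly only with a good Schur complement approximation.

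Li and Ma [7] combined a Hermitian half-step with a triangular half-step to form the PAHSS-PTS iteration. They gave sufficient conditions for convergence when $P=A$, and left the choice of parameters and of $Q$ open.

In this paper we optimize their iteration over $\omega$, $\tau$ and $P$, for an arbitrary given $Q$. Under their hypothesis $PA=AP$, the convergence factor is at least $1-26/\kappa$ in the worst case (Corollary 3.1). Without it, the infimum of the convergence factor is zero whenever $m>n$ (Theorem 3.1). The spectral radius then ceases to be a useful measure, and we determine the actual iteration count instead. It has order $\chi$ in the norm induced by the first splitting, and the same order up to logarithms in a fixed norm (Theorem 3.2).

Two earlier ideas enter the construction. One is to equalize decay rates in a basis where a symmetric matrix has constant diagonal, as in the acceleration of diffusions [5, 6]. The other is Veselić's placement of all eigenvalues of a vibrating system with rank-one damping [11]. Here, however, the free matrix must be symmetric and enters the iteration nonlinearly.

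Section 2 reduces the iteration to a normal form. Section 3 contains the constructions and the lower bounds. Examples are given in Section 4 and conclusions in Section 5.

## 2. The PAHSS-PTS methods with a general shift matrix

Let $\omega,\tau>0$ and let $P$ be symmetric positive semidefinite. The splittings (2.3) and (2.4) of [7] give the following scheme, which for $P=A$ is (2.7) of [7].

**The PAHSS-PTS method.** For $k=0,1,2,\dots$, compute

$$\begin{cases}(A+\omega P)x^{(k+\frac12)}=\omega Px^{(k)}-By^{(k)}+f,\\ y^{(k+\frac12)}=y^{(k)}+\frac1\tau Q^{-1}(B^\top x^{(k)}-g),\\ y^{(k+1)}=y^{(k+\frac12)}+\frac1{1+\tau}Q^{-1}(B^\top x^{(k+\frac12)}-g),\\ (A+\omega P)x^{(k+1)}=\omega Px^{(k+\frac12)}-By^{(k+1)}+f.\end{cases}\tag{2.1}$$

Let $T$ be its iteration matrix. From now on $z=(x,y)$ denotes an error vector. We measure it in the norm of the matrix inverted in the first half-step, and in a parameter-free norm:

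$$\|z\|_\Lambda^2=x^\top(A+\omega P)x+\tau y^\top Qy,\qquad \|z\|_0^2=x^\top Ax+y^\top Sy.$$

The symbol $|\cdot|$ denotes the Euclidean or spectral norm. Put

$$s=\frac1\tau+\frac1{1+\tau},\qquad p=\frac1{\tau s}\in\left(\tfrac12,1\right),\qquad q=1-p,\qquad d_i=\frac1{s\mu_i},$$

$$L=s^{1/2}A^{-1/2}BQ^{-1/2},\qquad R=A^{1/2}(A+\omega P)^{-1}A^{1/2},\qquad E=I-R.$$

Then $O\preceq E\prec I$, and $(L^\top L)^{-1}$ has eigenvalues $d_1\ge\dots\ge d_n$. We use three functions of $E$:

$$C=(I-E^2)^{1/2},\qquad G=(pE+qE^2)^{1/2},\qquad H=I-pE(I+E)^{-1}.$$

They satisfy

$$C^2H=I-G^2,\qquad \tfrac12I\preceq H\preceq\tfrac34I+\tfrac14R\preceq I,\qquad R^2\preceq C^2\preceq2R.\tag{2.2}$$

In the variables $u=A^{1/2}x$ and $v=s^{-1/2}Q^{1/2}y$, one step of (2.1) maps $(u,v)$ to $(u'',v'')$, where

$$u'=Eu-RLv,\qquad v''=v+L^\top(pu+qu'),\qquad u''=Eu'-RLv''.$$

Set $\zeta=C^{-1}(u+RLv)$. Then $u'=EC\zeta-C^2Lv$ and $C\zeta''=Eu'$. In the coordinates $(\zeta,v)$, the matrix $T$ therefore becomes $\widehat T=\widehat T(E,L)$, with

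$$I-\widehat T=\begin{pmatrix}C^2&ECL\\-L^\top C(pI+qE)&L^\top CHCL\end{pmatrix}.\tag{2.3}$$

We identify $z$ with $(\zeta,v)$, so that

$$|z|^2=|\zeta|^2+|v|^2,\qquad \|z\|_\Lambda^2=|R^{-1/2}u|^2+p^{-1}|v|^2,\qquad \|z\|_0^2=|u|^2+|Lv|^2.$$

Taking a Schur complement in (2.3) gives

$$\begin{aligned}\det(\lambda I-\widehat T)&=\det(\lambda I-E^2)\det\Phi(\lambda),\\ \Phi(\lambda)&=(\lambda-1)I+L^\top L-(\lambda-1)(GL)^\top(\lambda I-E^2)^{-1}GL.\end{aligned}\tag{2.4}$$

**Remark 2.1.** Every symmetric $E$ with $O\preceq E\prec I$ occurs, for $P=\omega^{-1}A^{1/2}E(I-E)^{-1}A^{1/2}$. For orthogonal $U$ and $V$, the matrix $\widehat T(UEU^\top,ULV^\top)$ is orthogonally similar to $\widehat T(E,L)$. Hence, when constructing $P$, we may replace $L$ by any $m\times n$ matrix with the same singular values.

In particular, we may divide the $d_i$ into groups, build a pair $(E,L)$ for each group, and take the direct sum. Unused rows of $L$ are set to zero, with $E=O$ there. They contribute a zero block to $\widehat T$.

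## 3. Convergence analysis of the PAHSS-PTS methods

**Lemma 3.1.** *We have $z^\top(I-\widehat T)z\ge0$ for all real $z$. If $\rho(T)<1$, then also*

$$L^\top RL\preceq9I,\qquad |CL|^2\le18,\qquad |\widehat T|\le24,\qquad \tfrac14|z|\le\|z\|_\Lambda\le8|z|.$$

**Proof.** With $w=CLv$, (2.2) and (2.3) give

$$z^\top(I-\widehat T)z=|C\zeta|^2-p\,\zeta^\top Rw+w^\top Hw\ge|C\zeta|^2-|C\zeta||w|+\tfrac12|w|^2\ge0.$$

Let $\rho(T)<1$. The symmetric matrix $\Phi(\lambda)$ is nonsingular for $\lambda\le-1$ and negative definite as $\lambda\to-\infty$. Hence $\Phi(-2)\prec O$, that is,

$$L^\top\big[I-3G^2(2I+E^2)^{-1}\big]L\prec3I.$$

Since $G^2\preceq E$, and $1-\frac{3e}{2+e^2}=\frac{(1-e)(2-e)}{2+e^2}\ge\frac{1-e}3$ on $[0,1]$, we get $L^\top RL\preceq9I$. Thus $|CL|^2\le18$ by (2.2), and $|\widehat T|\le1+18+\sqrt{18}<24$ by (2.3).

Finally, $\zeta=(I+E)^{-1/2}(R^{-1/2}u+R^{1/2}Lv)$. The map $(a,v)\mapsto(a+R^{1/2}Lv,v)$ and its inverse have norm at most $4$. Together with $I\preceq I+E\preceq2I$ and $1<p^{-1}<2$, this gives the comparison of norms. □

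The next lemma is the basis of all our constructions.

**Lemma 3.2.** *Let $D$ be SPD of order $b$ and let $t\in\{0,1\}$. Let $W(E)\in\mathbb R^{b\times t}$ be continuous on $\mathcal E=\{E\in\mathbb R^{b\times b}:O\preceq E\preceq I\}$, with $WW^\top=O$ if $t=0$. Then there are $E\in\mathcal E$ with $E\prec I$, and $L\in\mathbb R^{(b+t)\times b}$ with $L^\top L=D^{-1}$, such that $\widehat T(E\oplus O_t,L)$ has characteristic polynomial*

$$\lambda^t\prod_{i=1}^b\Big(\lambda-1+\frac2{\gamma_i}\Big)^2,\qquad \gamma_i=\big(D+H(E)+W(E)W(E)^\top\big)_{ii}.$$

*Moreover, $|C^{-1}|\le|D^{-1}|^{1/2}\sum_i\gamma_i$.*

**Proof.** For $E\in\mathcal E$, let $X$ be the upper triangular matrix with

$$X+X^\top=D+H+WW^\top.$$

Its diagonal entries $\gamma_i/2$ are positive, so $M=X^{-1}DX^{-\top}$ is SPD. The map $E\mapsto((I-M)_+)^{1/2}$, where the subscript denotes the positive part, is continuous from $\mathcal E$ to itself. By Brouwer's theorem it has a fixed point, which we now call $E$.

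Since $XMX^\top=D$, we have

$$(X-M^{-1})M(X-M^{-1})^\top=M^{-1}-H-WW^\top.\tag{3.1}$$

In particular $M^{-1}\succeq H$. If $\psi$ were a unit eigenvector of $M$ with eigenvalue greater than $1$, then $E\psi=0$ and so $H\psi=\psi$. This would contradict $\psi^\top M^{-1}\psi\ge\psi^\top H\psi$. Hence $M\preceq I$, and therefore $M=I-E^2=C^2$ and $E\prec I$.

Multiplying (3.1) by $C$ on both sides and using (2.2), we obtain

$$(CXC-I)(CXC-I)^\top+(CW)(CW)^\top=G^2.$$

Thus the rows of the $b\times(b+t)$ matrices $(G,\ O)$ and $(CXC-I,\ CW)$ have the same Gram matrix. So $(G,\ O)\,U=(CXC-I,\ CW)$ for some orthogonal $U$. Define

$$N=(XC)^{-1},\qquad L=U\begin{pmatrix}N\\O\end{pmatrix}.$$

Then $L^\top L=N^\top N=D^{-1}$, $(G,\ O)L=C-N$ and $CN=X^{-1}$.

Put $\eta=\lambda-1$ and $\Theta=(\lambda I-E^2)^{-1}=(\eta I+C^2)^{-1}$. Using $I-\eta\Theta=C^2\Theta$, we can factor the matrix in (2.4):

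$$\begin{aligned}\Phi(\lambda)&=\eta I+N^\top N-\eta(C-N)^\top\Theta(C-N)\\&=\eta^2\Theta+\eta\Theta CN+\eta N^\top C\Theta+N^\top C^2\Theta N\\&=(\eta I+X^{-1})^\top\Theta\,(\eta I+X^{-1}).\end{aligned}$$

The characteristic polynomial is therefore $\lambda^t\det(\eta I+X^{-1})^2$. It has the stated form because $X$ is triangular.

Lastly, $C^{-2}=X^\top D^{-1}X$. Also $|X|\le\|X+X^\top\|_F\le\operatorname{tr}(X+X^\top)$, because $X$ is triangular and $X+X^\top\succ O$. □

**Theorem 3.1.** *Let $m>n$, let $Q$ be SPD, let $\omega>0$, and let $\tau>0$ satisfy $\big(\frac1\tau+\frac1{1+\tau}\big)\mu_1\ge1$. Then there is a symmetric positive semidefinite $P$ such that*

$$T^{\,2\lceil n/(m-n)\rceil+1}=O.$$

*Consequently, the infimum of $\rho(T)$ over all SPD matrices $P$ is zero.*

**Proof.** All $d_i$ are at most $1$. Divide them into $\min\{r,n\}$ nonempty groups of size at most $\lceil n/r\rceil$. For each group, apply Lemma 3.2 with $t=1$, with $D$ the diagonal matrix of the group, and with

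$$W(E)_i=\big(2-D_{ii}-H(E)_{ii}\big)^{1/2}.$$

This is well defined because $H\preceq I$. Then all $\gamma_i$ equal $2$, so a group of size $b$ yields a nilpotent block of order $2b+1$. At most $n+r$ rows of $L$ are used, and Remark 2.1 provides $P$. The last assertion follows by taking $P+\delta A$ with $\delta\downarrow0$. □

We turn to lower bounds. When $\rho(T)<1$, put

$$Z=(I-\widehat T)^{-1},\qquad a(z)=z^\top(Z+I)z,\qquad \sigma=|\Pi C^{-1}|,$$

where $\Pi$ is the orthogonal projector onto $\ker L^\top$, of rank $r$. Lemma 3.1 implies $Z+Z^\top\succeq O$, so $a$ is a nonnegative quadratic form. The next two lemmas bound it from below and from above.

**Lemma 3.3.** *Let $\rho(T)<1$. Then $\operatorname{tr}Z\ge d_1$ and*

$$n\le13d_1\nu+4r\sigma^2.\tag{3.2}$$

*If $v$ is a unit eigenvector of $(L^\top L)^{-1}$ for $d_1$, then $a((0,v))=d_1+1$. There is also a unit vector $\zeta$ with $a((\zeta,0))\ge\sigma^2/2$.*

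**Proof.** We have $\Phi(1)=L^\top L$ and $L(L^\top L)^{-1}L^\top=I-\Pi$. Block inversion of (2.3) therefore gives the diagonal blocks

$$Z_{11}=H+C^{-1}E\,\Pi\,(pI+qE)C^{-1},\qquad Z_{22}=(L^\top L)^{-1}.$$

This proves the assertion on $v$. Since $\sum_id_i=d_1\nu$ and $H+G^2C^{-2}=C^{-2}$, it also gives

$$\operatorname{tr}Z=d_1\nu+\operatorname{tr}((I-\Pi)H)+\operatorname{tr}(\Pi C^{-2})\ge d_1.$$

Every $|\lambda|<1$ satisfies $\operatorname{Re}\frac1{1-\lambda}>\frac12$, so $\operatorname{tr}Z>\frac{m+n}2\ge n$. On the other hand, Lemma 3.1 yields

$$\operatorname{tr}((I-\Pi)R)=\operatorname{tr}\big((L^\top L)^{-1}L^\top RL\big)\le9d_1\nu.$$

By (2.2), it follows that $n\le d_1\nu+\frac34n+\frac94d_1\nu+r\sigma^2$. This is (3.2).

Choose a unit $\zeta$ such that $w_1=\Pi C^{-1}\zeta$ has length $\sigma$. The vector $w_2=\Pi RC^{-1}\zeta$ has length at most $1$. As $E=I-R$, $pI+qE=I-qR$ and $q<\frac12$,

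$$a((\zeta,0))\ge\tfrac32+(w_1-w_2)^\top(w_1-qw_2)\ge\tfrac32+\sigma^2-\tfrac32\sigma\ge\tfrac12\sigma^2.\qquad\square$$

**Lemma 3.4.** *Let $\rho(T)<1$, $|z|=1$, $\Gamma\ge1$ and $k\ge1$. If $|z^\top\widehat T^jz|\le\Gamma2^{-\lfloor j/k\rfloor}$ for all $j\ge k$, then $a(z)\le2k(3+\log_2\Gamma)$.*

**Proof.** The matrix $V=\widehat T(2I-\widehat T)^{-1}$ is the Cayley transform of $I-\widehat T$, so $|V|\le1$ by the first assertion of Lemma 3.1. Moreover $\rho(V)<1$ and $(I-V)^{-1}=\frac12(Z+I)$. Hence

$$a(z)=2\sum_{i\ge0}z^\top V^iz.$$

Every term is at most $1$. Since $V=\sum_{j\ge1}2^{-j}\widehat T^j$, the power $V^i$ is an infinite convex combination of the $\widehat T^j$ with $j\ge i$. So for $i\ge k$ the $i$th term is also at most $\Gamma2^{-\lfloor i/k\rfloor}$.

Use the first bound for $i<k\max\{1,\lceil\log_2\Gamma\rceil\}$ and the second for the other $i$. The two parts of the sum are at most $k(1+\log_2\Gamma)$ and $2k$. □

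For $0<\varepsilon\le\frac12$, let $k_\Lambda(\varepsilon)$ be the least $k$ for which some $\omega,\tau>0$ and some SPD matrix $P$ give $\|T^j\|_\Lambda\le\varepsilon$ for all $j\ge k$. Define $k_0(\varepsilon)$ in the same way with $\|\cdot\|_0$.

**Theorem 3.2.** *There is an absolute constant $K$ such that, for every problem (1.1) with $m\ge n$, every SPD matrix $Q$ and every $\varepsilon\in(0,\frac12]$,*

$$\frac{\chi}{208}\le k_\Lambda(\varepsilon)\le K\Big(\chi+\log\frac1\varepsilon\Big),\tag{3.3}$$

$$\frac{m}{385\,\big(\nu+r\log_2(2m\kappa)\big)}\le k_0(\varepsilon)\le K\Big(\chi+\log\frac\kappa\varepsilon\Big).\tag{3.4}$$

*The lower bounds remain valid if semidefinite $P$ are admitted.*

**Proof.** *Step 1: the lower bound in (3.3).* Suppose that $\|T^j\|\le\frac12$ for all $j\ge k$, in either norm. Then $\rho(T)\le2^{-1/k}$, and $\|T^j\|\le2^{-\lfloor j/k\rfloor}$ for $j\ge k$.

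For the norm $\|\cdot\|_\Lambda$, Lemma 3.1 shows that Lemma 3.4 applies to every unit vector with $\Gamma=32$. By Lemma 3.3, $d_1\le16k$ and $\sigma^2\le32k$. Now (3.2) gives

$$m=n+r\le208k\nu+128kr+r\le208k(\nu+r).$$

*Step 2: the lower bound in (3.4).* We may assume $k\le m$, since $\nu\ge1$. Let $z=(0,v)$ with $v$ as in Lemma 3.3. Then $\|z\|_0\le\sqrt2|Lv|$. For every $z'=(\zeta',v')$ we have

$$|z^\top z'|=\frac{|(Lv)^\top Lv'|}{|Lv|^2}\le\frac{\|z'\|_0}{|Lv|}.$$

So Lemma 3.4 applies with $\Gamma=\sqrt2$, and $d_1\le7k$. By (3.2), this settles the case $r=0$.

Let $r\ge1$. For a unit vector $z=(\zeta,0)$ we have $\|z\|_0=|C\zeta|$ and $|z^\top z'|\le\sqrt2|C^{-1}\zeta|\,\|z'\|_0$. So Lemma 3.4 applies with

$$\Gamma=\sqrt2\,|C\zeta|\,|C^{-1}\zeta|.\tag{3.5}$$

To control this quantity, we show that the eigenvalues $c_1\le\dots\le c_m$ of $C$ form two groups of polynomially bounded spread.

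We first bound $|Z|$ by a triangularization argument of the kind used in [3]. The eigenvalues of $Z$ have modulus at most $(1-2^{-1/k})^{-1}\le2k\le2m$. Hence the semidefinite matrix $Z+Z^\top$ has trace, and so Frobenius norm, at most $8m^2$. In a Schur basis of $Z$, the strictly upper triangular parts of $Z$ and $Z+Z^\top$ coincide. Therefore $|Z|\le\beta:=10m^2$. Lemma 3.3 now gives $d_1\le\beta$ and $\sigma^2\le3\beta$.

Applying (2.3) to $(\psi,0)$, with $\psi$ a unit eigenvector of $C$ for $c_1$, gives $1\le\beta c_1(1+d_n^{-1/2})$. On the range of $L$ we have $|CLv|^2\le18|v|^2\le18d_1|Lv|^2$, so $c_n^2\le18d_1$ by the Courant–Fischer theorem. The same theorem, applied to $C^{-2}$ on $\ker L^\top$, gives $c_{n+1}\ge1/\sigma$. Hence

$$\frac{c_n}{c_1}\le\sqrt{18}\,\beta\big(\sqrt\beta+\sqrt\kappa\big)\le9\beta^{3/2}\sqrt\kappa,\qquad \frac{c_m}{c_{n+1}}\le\sqrt{3\beta}.$$

On each of the two corresponding orthogonal invariant subspaces of $C$, (3.5) is at most $(2m\kappa)^9$. Thus $a((\zeta,0))\le24k\log_2(2m\kappa)|\zeta|^2$ on each of them. Since $a(z_1+z_2)\le2a(z_1)+2a(z_2)$, Lemma 3.3 yields $\sigma^2\le96k\log_2(2m\kappa)$. By (3.2),

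$$m\le91k\nu+384kr\log_2(2m\kappa)+r,$$

which proves the lower bound.

*Step 3: the upper bounds with semidefinite $P$.* If $r\ge\nu$, Theorem 3.1 gives termination within $2\lceil n/r\rceil+1\le3m/r\le6\chi$ steps.

Let $r<\nu$. As $s$ takes every positive value, we can choose $\tau$ so that $\sum_id_i=n$. Then $1\le d_1=n/\nu\le2\chi$, and all $d_i$ lie in $[1/\kappa,\kappa]$. Put $h=\lceil12d_1\rceil\le26\chi$ and $l=\max\{1,\lfloor n/h\rfloor\}$. Divide the $d_i$ into $l$ groups according to the residue of $i$ modulo $l$. Each group has at most $2h$ members.

Every group has mean in $[\frac56,\frac76]$. This is clear if $l=1$. Otherwise each group has at least $h$ members. The group sums differ by at most $d_1$, because the $d_i$ decrease, and the sizes differ by at most $1$. Sums and sizes both have average $n/l$. So the sum and the size of any one group differ by at most $d_1+1\le h/6$, as required.

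By the Schur–Horn theorem [4], every real symmetric matrix is orthogonally similar to one with constant diagonal. For each group, take such a matrix $D$ with the group as its spectrum, and apply Lemma 3.2 with $t=0$. Then $\frac43\le\gamma_i\le\frac{13}6$. Assembling the blocks by Remark 2.1, we obtain $\rho(T)\le\frac12$.

Each nonzero block of $\widehat T$ has order at most $4h$. In its Schur form, the diagonal part has norm at most $\frac12$, and by Lemma 3.1 the strictly triangular part has norm at most $25$. A product containing $4h$ strictly triangular factors vanishes. Hence

$$|\widehat T^j|\le\sum_{i<4h}\binom ji25^i\,2^{-(j-i)}\le100^{4h}\Big(\frac34\Big)^j.$$

Passing to $\|\cdot\|_\Lambda$ costs a factor $32$. For $\|\cdot\|_0$, note that $\kappa^{-1/2}|v|\le|Lv|\le\kappa^{1/2}|v|$, and that $|C^{-1}|\le5h\sqrt\kappa\le65\kappa^{3/2}$ by Lemma 3.2. Since $u=C\zeta-RLv$, passing to $\|\cdot\|_0$ costs a factor $O(\kappa^2)$. Both upper bounds follow for semidefinite $P$.

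*Step 4: passage to definite $P$.* Use Step 3 with $\varepsilon/2$ to obtain $k$, and replace $P$ by $P+\delta A$. For small $\delta>0$, continuity gives $\|T^j\|\le\varepsilon$ for $k\le j<2k$. Submultiplicativity extends this to all $j\ge k$. □

Replacing $Q$ by $\theta Q$ changes neither $\nu$ nor $\kappa$, so the theorem also covers the scaling parameter used in the experiments of [7]. We close the section with the cost of the commutativity hypothesis.

**Corollary 3.1.** *For all $\omega,\tau>0$ we have $\rho(T)\ge1-26/\kappa$ in each of the following cases:*

*(a) $P=A$;*

*(b) $PA=AP$, where $A$ is diagonal with distinct entries, $Q$ is diagonal, and $B_{ij}=0$ for $i\ne j$.*

**Proof.** Assume $\rho(T)<1$. In case (a), $E$ is a multiple of $I$, and we diagonalize $L$ by its singular value decomposition. In case (b), $P$ and hence $E$ are diagonal. In both cases $\widehat T$ has, for each $d_i$, a direct summand of the form (2.3) with $m=n=1$.

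For the summand of $d_n$, (3.2) gives $d_n\ge1/13$, and so $d_1\ge\kappa/13$. For the summand of $d_1$, Lemma 3.3 gives $d_1\le\operatorname{tr}Z\le2/(1-\rho(T))$. □

## 4. Examples

**Example 4.1.** Let $m\ge2n$. This includes the Stokes problem tested in [7], where $m=2n$. Theorem 3.1 gives $T^3=O$ for every $Q$, and in particular for $Q=\theta I$ on every mesh.

Here $P$ is explicit. Lemma 3.2 is used with $b=1$, so $X=1$ and $C^2=d_i$. Let $y_i$ be $S$-orthonormal eigenvectors of $Q^{-1}S$, and let $\xi_1,\dots,\xi_n$ be $A$-orthonormal vectors in $\ker B^\top$. The construction reduces to

$$e_i=\sqrt{1-d_i},\qquad \cos^2\varphi_i=\frac{e_i^3}{p+qe_i},\qquad w_i=\cos\varphi_i\,By_i+\sin\varphi_i\,A\xi_i,$$

$$\omega P=\sum_{i=1}^n\frac{e_i}{1-e_i}\,w_iw_i^\top.$$

A single block can be checked by hand. For $A=\mathrm{diag}(3,17)$, $B=(3,17)^\top$, $Q=45/2$ and $\omega=\tau=1$, we get $e_1=\frac12$ and $\cos^2\varphi_1=\frac3{20}$. One choice of signs gives $P=\mathrm{diag}(3,0)$, and (2.1) yields

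$$T=\frac1{90}\begin{pmatrix}15&-34&-49\\-15&-68&-53\\15&68&53\end{pmatrix},\qquad T^3=O.$$

**Example 4.2.** Let $r\ge1$, $n\ge2$, $\mu_1=1$ and $\mu_2=\dots=\mu_n=\kappa$, so that $\nu=1+(n-1)/\kappa$.

If $\kappa\ge n$, then $\chi\ge m/(3r)$. By Theorem 3.2, $T^k=O$ forces $k\ge m/(624r)$. The termination bound of Theorem 3.1 thus has the best possible order in terms of $m$ and $n$.

If $n\ge r\kappa$, then $\chi\ge\kappa/3$. The spectral radius can be made zero, yet every choice of $\omega$, $\tau$ and $P$ needs at least $\kappa/624$ steps before $\|T^j\|_\Lambda$ stays at or below $\frac12$. So a free shift matrix does not give the method a worst-case count of order $\sqrt\kappa$.

## 5. Conclusions

With a free symmetric shift matrix, the PAHSS-PTS iteration can be given an arbitrarily small convergence factor for every $Q$, provided that $m>n$. The number of steps needed to halve the error in $\|\cdot\|_\Lambda$ can be lowered to order $\chi$, and no further, on every problem with $m\ge n$.

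The matrices $P$ used here are generally dense and require the spectral decomposition of $Q^{-1}S$. It remains open how closely sparse matrices can approach the bound. We have also not decided whether the logarithms in (3.4) are needed, or whether exact termination is always possible when $m=n$.
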